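\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\tc}[1]{\mathit{TC}(#1)}
\newcommand{\union}[2]{{#1}\cup{#2}}
\newcommand{\prior}[2]{{#1}\rhd{#2}}

\title{\bf Preference Revision without Cycle Shortening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the result of Chomicki and Song on least revisions of
one strict partial order with another. The result assumes that one of the orders
(for overriding, the revising one) has the single-chain property, and that there
are no conflicts (for overriding, no hidden conflicts). In the monotonic case we
pick, in any nonempty finite set, a tuple that is undominated in both orders. The
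nonmonotonic case then follows, because the preferences that are not overridden
already form a strict partial order. The proof also covers Chomicki's extension
from single chains to interval orders.
\end{abstract}

\section{Introduction}\label{sec:intro}

A {\em preference query} returns the tuples of a database relation to which no
other tuple is preferred \cite{Ch03}. When the user supplies new preferences, they
have to be combined with the old ones. The result should again be a strict partial
order, and should differ from the old order as little as possible. The obstacle is
that old and new preferences together may form a cycle, even if they never
disagree about a pair of tuples.

The main result of Chomicki and Song \cite[Theorems 3.1 and 3.2]{CS05} gives
conditions under which this does not happen. It has two parts. In a
{\em refinement} all the old preferences are kept. Here it is enough that the two
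orders have no conflicts and that one of them ranks only a single chain of tuples.
In an {\em overriding revision} the new preferences may reverse old ones. Here it
is enough that there are no {\em hidden} conflicts and that the new order ranks
only a single chain. Chomicki \cite{Ch07} later replaced single chains by interval
orders. Both papers prove each part separately, by analyzing a shortest cycle.

We prove both parts, for single chains and for interval orders, without this
analysis. The idea for refinement can be seen in a small example.

\begin{example}\label{ex:flight}
A traveler querying $\mathit{Flight}(\mathit{Carrier},\mathit{Price})$ prefers the
cheaper of two flights with the same carrier:
\[(c,p)\succ(c',p')\ \equiv\ c=c'\wedge p<p'.\]
She then ranks three particular offers in a new order $\succ_0$:
\[({\rm A},300)\succ_0({\rm B},250)\succ_0({\rm C},100).\]
Suppose the database holds these offers and $({\rm A},200)$. Start at the top of
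the new ranking, $t=({\rm A},300)$, and climb in the old order as far as possible,
to $m=({\rm A},200)$. Nothing beats $m$ in the old order. If anything beat $m$ in
the new order, then $t$ would too, and the two orders would disagree about $t$
and $m$.
\end{example}

Such a tuple $m$ can be found in every nonempty finite set, so there are no
cycles. For overriding revision we observe that the absence of hidden conflicts
makes the surviving old preferences {\em transitive}. Overriding is then just
refinement of a smaller order.

\section{Basic notions}\label{sec:basic}

The terminology is that of \cite{CS05,Ch07}. Tuples range over a fixed set $U$,
finite or infinite.

\subsection{Preference relations}

A {\em preference relation} is a binary relation on $U$. It is a {\em strict
partial order} (SPO) if it is irreflexive and transitive, in which case it is also
asymmetric. A {\em chain} of an SPO is a set whose distinct elements are pairwise
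comparable.

\begin{definition}
An SPO $\succ$ has the {\em single-chain property} (SCP) if no more than one of
its maximal chains has two or more elements. It is an {\em interval order} if
$x\succ y$ and $z\succ w$ always imply $x\succ w$ or $z\succ y$.
\end{definition}

We write $\tc{B}$ for the transitive closure of a relation $B$. The
{\em prioritized composition} $\prior{\succ_0}{\succ}$ consists of $\succ_0$ and
those pairs of $\succ$ that $\succ_0$ relates in neither direction. Equivalently,
\begin{equation}\label{eq:prior}
\prior{\succ_0}{\succ}\;=\;\union{\succ_0}{\succ_1},
\qquad\text{where}\qquad
x\succ_1 y\ \equiv\ x\succ y\wedge y\not\succ_0 x.
\end{equation}
We call $\succ_1$ the {\em surviving part} of $\succ$.

A tuple $m\in r$ is {\em undominated in $r$} under $B$ if there is no $s\in r$
with $(s,m)\in B$.

\subsection{Preference revision}

Throughout, $\succ$ is the original relation and $\succ_0$ the revising one.

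\begin{definition}
A {\em refinement} of $\succ$ with $\succ_0$ is a relation containing
$\union{\succ}{\succ_0}$. An {\em overriding revision} is a relation containing
$\prior{\succ_0}{\succ}$. A member $T$ of a class of revisions is {\em least} if
$T\ominus{\succ}\subsetneq S\ominus{\succ}$ for every other member $S$, where
$\ominus$ is symmetric difference.
\end{definition}

\begin{definition}\label{def:conflict}
A pair $(t_1,t_2)$ with $t_1\succ_0 t_2$ is a {\em conflict} if $t_2\succ t_1$.
It is a {\em hidden conflict} if, for some $k\geq1$ and some $s_1,\ldots,s_k$,
\[t_2\succ s_1\succ\cdots\succ s_k\succ t_1
\quad\text{and}\quad
t_1\not\succ_0 s_k\not\succ_0\cdots\not\succ_0 s_1\not\succ_0 t_2.\]
We call a hidden conflict {\em short} if one can take $k=1$. The relation $\succ$
is {\em compatible} with $\succ_0$ in the absence of conflicts, and
{\em semi-compatible} with $\succ_0$ in the absence of hidden conflicts.
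\end{definition}

This is the formulation of \cite{Ch07}, where hidden conflicts are called
1-conflicts. In \cite{CS05} the second sequence is printed with the $s_i$ in the
opposite order and with a final $\not\succ$ in place of $\not\succ_0$. The
difference does not affect our theorems. We will exclude only short hidden
conflicts, and for SPOs these are hidden conflicts on either reading: there is
just one $s_i$, and $s_1\not\succ t_2$ holds by asymmetry.

\section{Preservation of order axioms}\label{sec:preserve}

\subsection{General properties}

Two routine facts translate the conclusion and the hypothesis of the theorems.

\begin{lemma}\label{lem:least}
Let $B$ be $\union{\succ}{\succ_0}$ (resp.\ $\prior{\succ_0}{\succ}$). If
$T=\tc{B}$ is irreflexive, then it is the least SPO refinement (resp.\ least SPO
overriding revision) of $\succ$ with $\succ_0$.
\end{lemma}
\begin{proof}
The relation $T$ is an SPO containing $B$, and any other SPO $S\supseteq B$
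properly contains $T$. Each pair of $\succ$ is either in $B$, and so in both $T$
and $S$, or the reverse of a pair in $B$, and so in neither. Thus
$S\ominus{\succ}$ is the disjoint union of $T\ominus{\succ}$ and the nonempty set
$S\setminus T$.
\end{proof}

\begin{lemma}\label{lem:nested}
If an SPO $\succ_0$ has SCP or is an interval order, then the sets
$D(x)=\{y\mid x\succ_0 y\}$ are totally ordered by inclusion.
\end{lemma}
\begin{proof}
The interval order axiom says exactly that $D(x)\setminus D(z)$ and
$D(z)\setminus D(x)$ are never both nonempty. Under SCP, let $D(x)$ and $D(z)$ be
nonempty. Each of $x,z$ lies in a two-element chain, which extends to a maximal
chain, and these maximal chains coincide. So $x$ and $z$ are equal or comparable,
and by transitivity one of $D(x),D(z)$ contains the other.
\end{proof}

\subsection{Strict partial orders}

We begin with the monotonic case.

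\begin{theorem}\label{th:union}
Let $\succ$ and $\succ_0$ be compatible SPOs, at least one of which has SCP or is
an interval order. Then $\tc{\union{\succ}{\succ_0}}$ is the least SPO refinement
of $\succ$ with $\succ_0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:least} we need only show that the union has no cycle. This claim
is symmetric in the two orders, so assume that Lemma~\ref{lem:nested} applies to
$\succ_0$.

Let $r$ be a nonempty finite set of tuples. Choose $t\in r$ with $D(t)$ largest
under inclusion. Since $\succ$ is an SPO and $r$ is finite, some $m\in r$ with
$m=t$ or $m\succ t$ is undominated in $r$ under $\succ$. By irreflexivity or
compatibility, respectively, $m\notin D(t)$. Hence $m\notin D(s)$ for every
$s\in r$, that is, $m$ is also undominated in $r$ under $\succ_0$. So $r$ is not
the set of tuples on a cycle of $\union{\succ}{\succ_0}$.
\end{proof}

The nonmonotonic case is an application of the monotonic one.

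\begin{theorem}\label{th:prior}
Let $\succ$ and $\succ_0$ be SPOs such that $\succ_0$ has SCP or is an interval
order. Suppose that there is no short hidden conflict, as is the case when $\succ$
is semi-compatible with $\succ_0$. Then $\tc{\prior{\succ_0}{\succ}}$ is the least
SPO overriding revision of $\succ$ with $\succ_0$.
\end{theorem}
\begin{proof}
The surviving part $\succ_1$ is transitive. Indeed, if $x\succ_1 y\succ_1 z$, then
$x\succ z$; and $z\not\succ_0 x$, since otherwise $(z,x)$ would be a short hidden
conflict with $s_1=y$. By its definition, $\succ_1$ is also irreflexive and
compatible with $\succ_0$. Theorem~\ref{th:union} and (\ref{eq:prior}) now show
that $\tc{\union{\succ_1}{\succ_0}}=\tc{\prior{\succ_0}{\succ}}$ is an SPO. It is
least by Lemma~\ref{lem:least}.
\end{proof}

\begin{example}
The traveler of Example~\ref{ex:flight} may instead distrust the low fares of
carrier A, and reverse her preference among them:
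\[(c,p)\succ_0(c',p')\ \equiv\ c=c'={\rm A}\wedge 200\geq p>p'.\]
This order has SCP, and each of its pairs is a conflict. The surviving part is
\[(c,p)\succ_1(c',p')\ \equiv\ c=c'\wedge p<p'\wedge(c\neq{\rm A}\vee p'>200),\]
which is transitive. The least SPO overriding revision of $\succ$ is obtained by
refining $\succ_1$ with $\succ_0$.
\end{example}

\section{Checking semi-compatibility}\label{sec:check}

In \cite{CS05,Ch07}, semi-compatibility is tested by computing a transitive
closure. As a by-product of the last proof, this can be avoided for SPOs.

\begin{proposition}\label{prop:check}
For SPOs $\succ$ and $\succ_0$, the following are equivalent:
\begin{enumerate}
\item $\succ$ is semi-compatible with $\succ_0$ in the sense of
Definition~\ref{def:conflict};
\item there is no short hidden conflict;
\item the surviving part $\succ_1$ is transitive.
\end{enumerate}
\end{proposition}
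\begin{proof}
Clearly 1 implies 2. The proof of Theorem~\ref{th:prior} derives 3 from 2 without
using SCP or the interval order axiom. Finally, a hidden conflict $(t_1,t_2)$
gives a path $t_2\succ_1 s_1\succ_1\cdots\succ_1 s_k\succ_1 t_1$. Under 3 we get
$t_2\succ_1 t_1$, which contradicts $t_1\succ_0 t_2$.
\end{proof}

Thus, if the two SPOs are defined by formulas $C$ and $C_0$, semi-compatibility
amounts to the unsatisfiability of
\[C_0(t_1,t_2)\wedge C(t_2,s)\wedge C(s,t_1)\wedge
\neg C_0(t_1,s)\wedge\neg C_0(s,t_2).\]

\section{Related work}\label{sec:related}

The statements of Theorems~\ref{th:union} and \ref{th:prior}, the latter under
semi-compatibility, are due to Chomicki and Song \cite{CS05} for SCP and to
Chomicki \cite[Theorems 1 and 2]{Ch07} for interval orders. The insight that
interval orders are the relevant class is Chomicki's, and his proofs are the
simplest earlier ones we know.

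For refinement, \cite{Ch07} takes a shortest cycle and uses the transitivity of
both orders to show that its edges alternate. It then shortcuts two
$\succ_0$-edges by the interval order axiom, and finds a conflict in the remaining
cycle of length two. That argument is already brief. Ours replaces the minimal
counterexample, the alternation and the shortcut by the choice of two tuples, and
it produces an undominated tuple explicitly.

The larger saving is in the overriding case. Both \cite{CS05} and \cite{Ch07}
remark that consecutive $\succ$-edges cannot be contracted there, since $\succ$
need not be preserved. They therefore carry out a second cycle analysis, which
ends in a path of unbounded length. Under their hypothesis such edges can in fact
be contracted, so the second analysis reduces to a check on three tuples. The
relation $\succ_1$ does appear in \cite{Ch07}, inside the transitive closure used
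to test for 1-conflicts, but we have not seen its transitivity observed.

The remaining ingredients are classical. The description of interval orders by
nested sets belongs to their basic theory \cite{Fi85}, and the link between
acyclicity and undominated elements of finite sets is standard in choice theory
\cite{Sen70}. Lemma~\ref{lem:least} spells out a minimality claim made in
\cite{CS05,Ch07}.

\section{Conclusions}\label{sec:concl}

Under the single-chain or interval order hypothesis, both parts of the result of
Chomicki and Song rest on one fact: two compatible SPOs have a common undominated
tuple in every nonempty finite set. Semi-compatibility is exactly the condition
under which the surviving old preferences form an SPO, so that this fact applies
to them. The further results of \cite{CS05} on weak orders and utility functions
involve no transitive closure, and we have not revisited them.

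\end{document}
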